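# Strongly polynomial scaling: approximate for all log-linear models, exact only if factorials are easy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms that use the four arithmetic operations and comparisons, but no root extraction. Suppose that such an algorithm decides, in a number of steps polynomial in the order of a positive matrix, whether a given entry of its doubly stochastic scaling is at most $1/4$. We prove that two conjectures of Shub and Smale are then false, and that polynomial-size circuits factor most sufficiently unbalanced RSA moduli. Under either conjecture, or the hardness of this factoring problem, semidefinite feasibility therefore has no polynomial algorithm in the real number model.

In the other direction, and unconditionally, we give a deterministic strongly polynomial algorithm that fits any finite log-linear model to feasible marginals within error $\epsilon$. It takes the weights and returns the scaling factors in logarithmic form. Its operation count is polynomial in the dimensions and $\log(1/\epsilon)$, and depends on nothing else.

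## 1 Introduction

### 1.1 Exact scaling

**Background:** For every positive square matrix $A$ there is a unique doubly stochastic matrix $B=XAY$ with $X,Y$ positive diagonal [20]. Linial, Samorodnitsky and Wigderson [14] showed that an $\epsilon$-approximate scaling can be found in $poly(n,\log(1/\epsilon))$ arithmetic operations, whatever the entries of $A$.

The entries of $B$ are usually irrational, so they cannot be output exactly. One can still hope to answer questions about them exactly, with no $\epsilon$ in the running time. We consider the simplest such question.

**ENTRY:** Given a positive matrix $A=(A_{ij})_{0\le i,j\le n}$, is $B_{00}\le 1/4$?

The same issue arises throughout convex optimization. Tardos [23] solves linear programs with small integer constraint matrices exactly in strongly polynomial time, and the general linear case is Smale's ninth problem [21]. Ramana [17] placed semidefinite feasibility in $NP_{\mathbb R}\cap coNP_{\mathbb R}$, in the real number model of [1]. Whether it belongs to $P_{\mathbb R}$ is a well-known open question.

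The usual kinds of evidence do not settle this question. Ramana's theorem makes $NP_{\mathbb R}$-hardness unlikely. Tarasov and Vyalyi [22] reduce the comparison of arithmetic circuits to semidefinite feasibility, but that task is trivial when arithmetic has unit cost. The exponential algebraic degree of semidefinite programs [16] is an obstacle in models that charge for degree, as in [4], but repeated squaring reaches such degrees in few steps.

Let $\tau(F)$ be the least number of additions, subtractions and multiplications needed to build an integer polynomial $F$ from $1$ and the variables. We use three hypotheses.

- **(F) Factorials are ultimately hard.** There are no nonzero integers $m_k$ with $\tau(m_k\,k!)\le(\log k)^{O(1)}$.
- **(T) The $\tau$-conjecture.** A nonzero $g\in\mathbb Z[X]$ has at most $(1+\tau(g))^{O(1)}$ integer roots.
- **(U) Unbalanced factoring is hard.** For no constant $C$ do polynomial-size Boolean circuits factor $pq$ for all primes $p\le 2^n$ and most primes $q$ of $n^C$ bits.

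The first two are due to Shub and Smale [19], and (T) is Smale's fourth problem. The third concerns moduli of the kind proposed in [18]. The elliptic curve method [13] needs heuristic time $\exp(n^{1/2+o(1)})$ for them.

Shub and Smale showed that each of (F) and (T) implies $P_{\mathbb C}\neq NP_{\mathbb C}$. Their hard problem is membership in $\{1,\dots,k\}$. Over the reals, binary search solves it.

**Our results:** Matrix scaling supplies a hard problem that survives the introduction of comparisons. Throughout, algorithms use only $+,-,\times,/$ and comparisons.

**Theorem 1.1:** *Suppose an algorithm solves ENTRY in $T(n)$ steps, even if only on positive rational matrices whose off-diagonal entries all equal $1$. Then for every $n\ge4$:*

1. *some positive multiple $M$ of $(2^n)!$ has $\tau(M)=O(n^2(T(n)+n))$;*
2. *some nonzero $g\in\mathbb Z[X]$ with at least $2^{n-1}$ integer roots has $\tau(g)=O(n(T(n)+n))$.*

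**Corollary 1.2:** *Assume any one of (F), (T), (U). Then ENTRY, feasibility of convex quadratic inequalities, and semidefinite feasibility have no strongly polynomial algorithms, and none of them is in $P_{\mathbb R}$. In particular $P_{\mathbb R}\ne NP_{\mathbb R}\cap coNP_{\mathbb R}$. Under (T), ENTRY requires $2^{\Omega(n)}$ steps.*

We know of no earlier derivation of these conclusions from any of the three hypotheses. An unconditional proof would separate $P_{\mathbb R}$ from $NP_{\mathbb R}$. The result says nothing about linear programming, or about machines with a square root instruction.

The proof begins with a standard observation [1, 2]: an algorithm that decides membership in a set must compute a polynomial that vanishes on a piece of its boundary. The scaling equations have one positive solution, but exponentially many others. A polynomial identity cannot distinguish the positive solution from the rest, and it remains valid modulo a prime $p$. When $p\le2^n$, a random instance has, with constant probability, some solution modulo $p$ that lies on the boundary. The polynomial then takes a value divisible by $p$.

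### 1.2 Arrays and log-linear models

**Background:** The paper [14] ends by raising the question of more general scaling problems. A natural class consists of multidimensional arrays with prescribed sums over arbitrary sets of cells. These are special cases of log-linear models [7]. Such a model has points $w_1,\dots,w_m\in\mathbb R^r$ and log-weights $c_1,\dots,c_m$. The task is to find $x\in\mathbb R^r$ for which the distribution

$$\pi_j(x)\ \propto\ 2^{\,c_j+\langle w_j,x\rangle}$$

has a prescribed mean $\theta$.

Algorithms polynomial in $\log(1/\epsilon)$ are known [3, 25], with bounds that depend on the spread of the weights. Dadush and Ramachandran [6] extended the strongly polynomial method of [14] from matrices to frames. Their analysis, like that of [14], uses the fact that scaling up a set of columns moves each column marginal in a predictable direction. General models lack this property.

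**Our results:** For approximate scaling, no structure is needed.

**Theorem 1.3:** *Let $w_1,\dots,w_m\in\mathbb R^r$ and $c\in\mathbb R^m$ be arbitrary, and let $\theta\in conv(w_1,\dots,w_m)$. Normalize so that $\|w_j-\theta\|_\infty\le1$ for all $j$. For $0<\epsilon<1$, a deterministic algorithm finds $x$ with*

$$\Big\|\sum_j\pi_j(x)w_j-\theta\Big\|_2\le\epsilon$$

*in $poly(m,r,\log(1/\epsilon))$ operations. On rational input, all its numbers have length polynomial in the input length and $\log(1/\epsilon)$.*

As in the first algorithm of [14], a preprocessing step removes the dependence on the weights. Ours follows the variable-fixing idea of Tardos [23]. Her running time depends on the constraint matrix, as do those of its real-number successors [5, 26]. We avoid this dependence by ignoring ill-conditioned directions and charging them to the permitted error.

Section 3 proves Theorem 1.1, Section 4 proves Theorem 1.3, and Section 5 derives Corollary 1.2.

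## 2 Preliminaries

For each dimension, an algorithm is a finite tree of arithmetic operations and sign tests. Its number of steps is the depth of the tree. It may use a finite set of real constants, independent of the dimension, and it never divides by zero on a legal input.

Our lower bound assumes neither uniformity nor any bound on the length of numbers, and it needs correctness only on rational inputs. It thus covers real machines [1] and strongly polynomial algorithms built from these operations. The algorithm of Section 4 is uniform and uses only rational constants.

We use three immediate properties of $\tau$:

- a polynomial $F$ has degree at most $2^{\tau(F)}$;
- an integer $M$ satisfies $|M|\le2^{2^{\tau(M)}}$;
- a positive integer $y\le2^L$ has $\tau(y)\le2L$.

We also use the Schwartz–Zippel bound: a nonzero polynomial of degree $D$ vanishes on at most a $D/|S|$ fraction of $S^n$.

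A number in $[-1,1]$ can be rounded to $\ell$ binary digits in $O(\ell)$ steps, by binary search. On rounded data we use two standard polynomial-time procedures [10]. One solves rational linear programs exactly. The other minimizes a convex function, given by an approximate evaluation oracle, over a rational cube, in time polynomial in the description of the cube and the number of digits of accuracy.

## 3 From exact scaling to factorials

Fix $n\ge4$. For $d\in(0,\infty)^n$, let $A(d)$ be the all-ones matrix of order $n+1$ plus $diag(0,d_1,\dots,d_n)$. For a vector $x$ with nonzero coordinates, define $d(x)$ by

$$d_i(x)=\frac{1-2x_i}{x_i^2}=\Big(\frac1{x_i}-1\Big)^2-1. \tag{1}$$

This map is a homeomorphism from $(0,\frac12)^n$ onto $(0,\infty)^n$. Let $H$ be the hyperplane $\sum_i x_i=\frac32$. We call $F\in\mathbb Z[d_1,\dots,d_n]$ a *boundary equation* if $F\ne0$ and the rational function $F(d(x))$ vanishes identically on $H$.

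### 3.1 The construction

**Factorial($F$)**

**Input:** A boundary equation $F$, with a program of length $\tau(F)$.

1. Set $L=\tau(F)+2n+10$.
2. Choose $10n$ vectors $y$ independently and uniformly from $\{1,\dots,2^L\}^n$.
3. For each of them compute $Z(y)=F(y_1^2-1,\dots,y_n^2-1)$.
4. Let $M_0$ be the product of $(8n)!$ and the nonzero values $Z(y)$.
5. **Output** $M=M_0^{2^n}$.

### 3.2 Theorems

**Theorem 3.1:** *(The boundary equation)*
*If an algorithm solves ENTRY in $T$ steps on all matrices $A(d)$ with $d$ rational, then there is a boundary equation $F$ with $\tau(F)=O(T+n)$. The implied constant depends only on the real constants of the algorithm.*

**Theorem 3.2:** *(Factorials)*
*For every boundary equation $F$, with positive probability the output $M$ is a positive multiple of $(2^n)!$. Always $\tau(M)=O(n^2(\tau(F)+n))$.*

**Theorem 3.3:** *(Integer roots)*
*For every boundary equation $F$ there is a nonzero $g\in\mathbb Z[X]$ with at least $2^{n-1}$ integer roots and $\tau(g)=O(n(\tau(F)+n))$.*

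Together these give Theorem 1.1.

### 3.3 Proofs

**Lemma 3.4:** *Let $x\in(0,\frac12)^n$, and let $B$ be the doubly stochastic scaling of $A(d(x))$. Then $B_{00}\le\frac14$ if and only if $\sum_ix_i\ge\frac32$.*

**Proof:** Write $d=d(x)$ and $d_0=0$. For $s>0$ and $0\le i\le n$, let $u_i(s)$ be the positive solution of $d_iu^2+su=1$. The continuous function

$$\phi(s)=\sum_{i=0}^nu_i(s)-s$$

decreases strictly from $+\infty$ to $-\infty$. Let $s^*$ be its zero, and put $u_i=u_i(s^*)$.

The symmetric matrix $(u_iA_{ij}u_j)$ has row sums $u_i(s^*+d_iu_i)=1$, so it equals $B$. Hence $B_{00}=1/(s^*)^2$, and $B_{00}\le\frac14$ if and only if $\phi(2)\ge0$. Finally $u_0(2)=\frac12$, and $u_i(2)=x_i$ for $i\ge1$. Thus $\phi(2)=\sum_ix_i-\frac32$. ∎

**Proof:** Of Theorem 3.1

The constants of the algorithm generate a finite extension $K$ of a field $\mathbb Q(z)$, where $z$ is a finite tuple of algebraically independent reals. Choose a primitive element $\alpha$ of this extension, scaled so that its monic minimal polynomial has coefficients in $\mathbb Z[z]$. The ring $\mathcal R=\mathbb Z[z][\alpha]$ is free over $\mathbb Z[z]$, with a basis $1,\alpha,\dots,\alpha^{e-1}$. Its field of fractions is $K$.

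Delete the nodes of the tree that no positive rational $d$ reaches. Represent each remaining value by a numerator and a denominator in $\mathcal R[d]$, using the rules for fractions without cancellation. A denominator is nonzero at every input that reaches its node. Each of these polynomials is computed by $O(T+n)$ ring operations from the variables and a fixed finite subset of $\mathcal R$. Let $P$ be the product of all those that are not identically zero.

Suppose $d^*$ is positive and $P(d^*)\neq0$. All these polynomials then have constant signs near $d^*$, so all nearby rational inputs get the same answer. By Lemma 3.4, this cannot happen when $d^*=d(x)$ with $x\in H\cap(0,\frac12)^n$.

That set is a nonempty open subset of $H$, because $n\ge4$. Therefore $P(d(x))$ is zero in the field of rational functions on $H$. The same then holds for one of its factors $G\in\mathcal R[d]$.

It remains to remove the constants. Write $G=\sum_{j<e}G_j(z,d)\alpha^j$ with integer polynomials $G_j$. An operation in $\mathcal R[d]$ costs $O(1)$ operations on these coordinates, so $\tau(G_j)=O(T+n)$.

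At each rational point $x\in H$ with nonzero coordinates, independence of the powers of $\alpha$ gives $G_j(z,d(x))=0$ as a polynomial in $z$. Choose $j$ with $G_j\ne0$. Its degree is $2^{O(T+n)}$, so it stays nonzero under some substitution of positive integers of $O(T+n)$ bits for $z$. The resulting polynomial is the required $F$. ∎

**Remark 3.5:** The proof also covers algorithms that toss coins and err with probability below $\frac12$. Where $P\ne0$, their acceptance probability is locally constant.

We now pass to finite fields. Notice that by (1),

$$x_i=\frac1{1\pm y_i}\quad\Longrightarrow\quad d_i(x)=y_i^2-1, \tag{2}$$

for either choice of sign.

**Lemma 3.6:** *Let $F$ be a boundary equation, $p$ an odd prime, and $y\in(\mathbb F_p\setminus\{\pm1\})^n$. If*

$$\sum_{i=1}^n\frac1{1+s_iy_i}=\frac32 \tag{3}$$

*for some $s\in\{\pm1\}^n$, then $F(y_1^2-1,\dots,y_n^2-1)=0$ in $\mathbb F_p$.*

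**Proof:** The expression $(x_1\cdots x_n)^{2\deg F}F(d(x))$ is an integer polynomial in $x$. Substituting $x_n=\frac32-\sum_{i<n}x_i$ turns it into the zero polynomial over $\mathbb Z[\frac12]$. Reduce this identity modulo $p$, evaluate at $x_i=1/(1+s_iy_i)$, and use (2). ∎

The next lemma adapts the second moment argument familiar from random subset sums (see [11]).

**Lemma 3.7:** *Let $p$ be a prime with $11\le p\le2^n$, and let $y$ be uniform in $(\mathbb F_p\setminus\{\pm1\})^n$. Then (3) has a solution $s$ with probability at least $\frac17$.*

**Proof:** Put $q=p-2$ and $\mu=2^n/q\ge1$. Let $N$ count the solutions.

For fixed $s$, the summands in (3) are independent and uniform on the $q$-element set $\mathbb F_p\setminus\{0,\frac12\}$. The value required of the last summand lies in this set with probability at least $1-2/q$. So (3) has probability between $(1-2/q)/q$ and $1/q$, and $\mathbb EN\ge\frac79\mu$.

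Now let $s'\ne\pm s$. If both are solutions, subtraction gives

$$\sum_{i:\,s_i\ne s_i'}\frac{2s_iy_i}{1-y_i^2}=0.$$

Each summand takes any given value for at most two choices of $y_i$, so this equation has probability at most $2/q$. There is also a coordinate where $s$ and $s'$ agree. Given all other coordinates, (3) holds for at most one of its $q$ values. Thus both are solutions with probability at most $2/q^2$.

The pairs with $s'=\pm s$ contribute at most $2\mu$ to $\mathbb EN^2$. Hence $\mathbb EN^2\le2\mu+2\mu^2\le4\mu^2$, and

$$\Pr(N>0)\ge\frac{(\mathbb EN)^2}{\mathbb EN^2}\ge\frac{49}{324}>\frac17.\qquad ∎$$

**Proof:** Of Theorem 3.2

Fix a prime $p$ with $8n<p\le2^n$. A uniform vector in $\mathbb F_p^n$ has no coordinate equal to $\pm1$ with probability at least $\frac34$. By Lemmas 3.6 and 3.7, it is a zero of $Z$ with probability at least $\frac3{28}$.

A vector chosen in step 2, reduced modulo $p$, is within total variation distance $np/2^L\le2^{-10}$ of uniform. Moreover $Z$ is a nonzero polynomial of degree at most $2^{\tau(F)+1}$, so the integer $Z(y)$ is zero with probability at most $2^{-9}$. Consequently $Z(y)$ is a nonzero multiple of $p$ with probability at least

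$$\tfrac3{28}-2^{-10}-2^{-9}>\tfrac1{10}.$$

All $10n$ trials fail for this $p$ with probability at most $e^{-n}$. There are fewer than $2^n$ primes to consider, and the primes up to $8n$ divide $(8n)!$. So with positive probability every prime up to $2^n$ divides $M_0$.

The exponent of any prime in $k!$ is less than $k$. Therefore $(2^n)!$ divides $M$. Also $M>0$, being an even power of a nonzero integer.

Once the choices are fixed, each $Z(y)$ costs $O(nL)+\tau(F)$ operations. Steps 4 and 5 cost $O(n)$ more. This gives the bound on $\tau(M)$. ∎

**Proof:** Of Theorem 3.3

For $y=(y_1,\dots,y_{n-1})$ and $s\in\{\pm1\}^{n-1}$, put

$$r_s(y)=\frac32-\sum_{i<n}\frac1{1+s_iy_i}.$$

These are distinct nonzero rational functions. We seek integers $y_i\ge2$ such that their values are distinct and nonzero, and such that $F(y_1^2-1,\dots,y_{n-1}^2-1,d_n)$ is a nonzero polynomial in $d_n$.

It suffices to avoid the zeros of one nonzero polynomial of degree at most $2^{\tau(F)+1}+2n4^n$. So there are such $y_i$ with $O(\tau(F)+n)$ bits each. Fix them, and let $Q=2\prod_{i<n}(y_i^2-1)$. The rational function

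$$F\Big(y_1^2-1,\dots,y_{n-1}^2-1,\frac{Q^2-2QX}{X^2}\Big)$$

is nonzero, since its last argument is nonconstant. That argument is the value of (1) at $x_n=X/Q$. By (2), the function vanishes at the $2^{n-1}$ distinct nonzero integers $X=Qr_s(y)$.

Run the program for $F$ on numerator–denominator pairs. All denominators are powers of $X$, and the final numerator is the required $g$. Building the $y_i$ and $Q$ costs $O(n(\tau(F)+n))$ operations, and the rest costs $O(\tau(F)+1)$. ∎

## 4 Strongly polynomial scaling of log-linear models

Translate the points so that $\theta=0$. This does not change $\pi(x)$. Let $W$ be the $r\times m$ matrix with columns $w_j$, whose entries lie in $[-1,1]$.

Call $s_j(x)=c_j+\langle w_j,x\rangle$ the *score* of $j$. An unmarked norm is the maximum norm. The *oscillation* of a vector is its largest entry minus its smallest.

Let $\sigma$ be the largest power of two with $16mr\sigma\le\epsilon$. Set

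$$R=2^{m+2}/\sigma,\qquad K=R^{m+3},\qquad \gamma_i=2^{-m}K^{-i},\qquad \delta=\sigma\gamma_m.$$

These numbers have $poly(m,\log(r/\epsilon))$ bits.

### 4.1 The LLS Algorithm

**LLS($W,c,\epsilon$)**

1. Round $W$ to within $\sigma/2$, and find by linear programming a probability vector $p$ with $\|Wp\|\le\sigma$.
2. Set $x=0$ and $J=\{1,\dots,m\}$. Repeat **Round** until it stops.
3. Put $c_j'=s_j(x)-\max_ks_k(x)$, $\eta=4mr\sigma$ and $\mu=\eta^2/m$. Define
$$f(y)=\log_2\sum_j2^{\,c_j'+\langle w_j,y\rangle}.$$
Find $y$ that minimizes $f(y)+\frac\mu2\|y\|_2^2$ to within $\eta^2/(2r+2)$.
4. **Output** $x+y$.

In a round, $p$ is supported on $J$, and score vectors are restricted to $J$.

**Round**

(a) Let $V$ have the columns $w_j-Wp$, $j\in J$. Build vectors $v_1,v_2,\dots\in\mathbb R^J$ and pivots $j_1,j_2,\dots$ as follows. To *reduce* a vector $v$, replace it by $v-v(j_a)v_a$ for $a=1,2,\dots$ in turn. Reduce each row of $V$ by the vectors built so far. If the remainder has norm at most $\sigma$, ignore it. Otherwise divide it by an entry of largest absolute value, and append it with that position as its pivot. Record vectors $\xi_a$ with $v_a=V^T\xi_a$.

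(b) Let $s$ be the current score vector. Reduce $s-\langle p,s\rangle\mathbf 1$, obtaining
$$t=s-\langle p,s\rangle\mathbf 1-\sum_a\beta_av_a.$$
Replace $x$ by $x-\sum_a\beta_a\xi_a$, and put $\rho=\|t\|$. If $\rho=0$, **Stop**.

(c) Consider the zero-sum game with payoff $\langle q,\ t/\rho+\sum_az_av_a\rangle$. The maximizer chooses a probability vector $q$ on $J$, and the minimizer chooses $z$ with $\|z\|\le R$. Find $q,z$ with duality gap at most $\delta$. Replace $x$ by $x+\rho\sum_az_a\xi_a$.

(d) Put $t'=t/\rho+\sum_az_av_a$ and $g_j=\max_kt_k'-t_j'$. Choose $0\le i<m$ such that no $g_j$ lies in $[\gamma_{i+1},\gamma_i)$. Replace $J$ by $J'=\{j\in J:g_j<\gamma_{i+1}\}$, and replace $p$ by $q$ conditioned on $J'$.

### 4.2 Theorems

**Theorem 4.1:** *(The preprocessing step)*
*Step 2 is well defined and stops within $m$ rounds. At its end, every $j\in J$ has the largest score among all $m$ indices, $p$ is supported on $J$, and $\|Wp\|\le4m\sigma$.*

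**Theorem 4.2:** *(Accuracy)*
*The output satisfies $\|W\pi(x+y)\|_2\le\epsilon$.*

**Theorem 4.3:** *(Cost and number size)*
*LLS takes $poly(m,r,\log(1/\epsilon))$ operations. On rational input, its numbers have length polynomial in the input length and $\log(1/\epsilon)$.*

These give Theorem 1.3. For arrays, the input need not be logarithmic.

**Corollary 4.4:** *Let a nonnegative array of any dimension have positive entries $a_1,\dots,a_m$. Prescribe its sums over $r$ sets of cells, and assume that some probability vector on its support has these sums. In $poly(m,r,\log(1/\epsilon))$ operations on real numbers, one finds rationals $\lambda_{ij}$ of polynomial length with the following property. If the $i$-th set is scaled by $2^{\lambda_{i0}}\prod_ja_j^{\lambda_{ij}}$ for every $i$, and the total is normalized to $1$, then every prescribed sum is met within $\epsilon$.*

The corollary makes no claim about the length of intermediate numbers. Its fractional exponents cannot be avoided, as the following example shows.

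**Example 4.5:** Take a $2\times2\times2$ array with $a_{000}=a$, $a_{011}=a_{101}=a_{110}=1$, and zeros elsewhere. Prescribe all six slice sums to be $\frac12$.

If $b_{ijk}=a_{ijk}X_iY_jZ_k$ meets these sums within $\frac1{20}$, then each of its four positive entries is within $\frac3{40}$ of $\frac14$. Hence

$$\Big(\frac{X_1}{X_0}\Big)^2=a\,\frac{b_{101}b_{110}}{b_{000}b_{011}}\in[a/4,\,4a].$$

A finite tree follows one path for all large $a$, so its output is then a rational function of $a$. No rational function grows like $\sqrt a$. Thus no bounded number of operations produces the factors themselves, although it does for matrices.

### 4.3 Proofs

**Proof:** Of Theorem 4.1

*The elimination.* The vectors $v_a$ have norm $1$, are orthogonal to $p$, and satisfy $v_a(j_a)=1$ and $v_a(j_b)=0$ for $b<a$. There are therefore fewer than $m$ of them. Reduction is a linear map that kills every $v_a$ and fixes every reduced vector.

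Each subtraction at most doubles the norm. So the reduction of $v$ has norm at most $2^m\|v\|$, and its multipliers have absolute sum at most $2^m\|v\|$.

The entries of $V$ are bounded by $2$. Each row of $V$ is thus a combination of the $v_a$, with coefficients bounded by $2^{m+1}$, plus a vector of norm at most $\sigma$. Also

$$\|\xi_a\|_1\le\sigma^{-1}\big(1+2^{m+1}\max_{b<a}\|\xi_b\|_1\big),$$

which gives $\|\xi_a\|_1\le R^a\le R^m$ by induction.

*Progress.* On $J$, the vector $W^T\xi_a$ differs from $v_a$ by a constant. So, up to a common constant, the scores on $J$ are $t$ after (b) and $\rho t'$ after (c).

The reduction of $t'$ is $t/\rho$, which has norm $1$. Hence $\|t'\|\ge2^{-m}$. Since $\langle p,t'\rangle=0$, some $g_j$ is at least $\gamma_0$, while another is $0$. At most $m-2$ values remain for the $m$ intervals in (d), so one interval is empty. The set $J'$ is a nonempty proper subset of $J$, and there are at most $m$ rounds.

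*The error in the mean.* The gap condition in (c) says that

$$\max_jt_j'\ \le\ \langle q,t/\rho\rangle-R\sum_a|\langle q,v_a\rangle|+\delta. \tag{4}$$

The left side is at least $\langle p,t'\rangle=0$. Therefore $\sum_a|\langle q,v_a\rangle|\le2/R$, and

$$\|Wq-Wp\|=\|Vq\|\le2^{m+1}\cdot\frac2R+\sigma=2\sigma.$$

The right side of (4) is at most $\langle q,t'\rangle+\delta$, so $\langle q,g\rangle\le\delta$. It follows that $q(J\setminus J')\le\delta/\gamma_i\le\sigma$. Conditioning on $J'$ is thus possible, and it changes $q$ by at most $2\sigma$ in $\ell_1$. A round changes $Wp$ by at most $4\sigma$. At most $m-1$ rounds change $p$, which gives the bound on $\|Wp\|$.

*Discarded indices do not overtake.* Let $\omega$ be the oscillation of the scores on $J$ at the start of a round. Both $\rho$ and $\sum_a|\beta_a|$ are at most $2^m\omega$. The round therefore changes $x$ by at most

$$R^m2^m(1+mR)\,\omega\le K\omega/8$$

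in $\ell_1$. The next round starts with oscillation $\omega'<\rho\gamma_{i+1}\le\omega/2$.

Summing the geometric series, all later rounds together change $x$ by at most $K\omega'/4\le\rho\gamma_i/4$ in $\ell_1$. They change the difference of any two scores by at most $\rho\gamma_i/2$.

An index discarded in the present round lies below every retained index by more than $\rho(\gamma_i-\gamma_{i+1})\ge\rho\gamma_i/2$. It therefore stays below them. When the process stops, the scores on $J$ are equal, and so they are the largest of all. ∎

**Proof:** Of Theorem 4.2

By Theorem 4.1, $c'\le0$ with equality on $J$, and $\|Wp\|_2\le\eta$. Thus $f(0)\le m$, and for every $y$,

$$f(y)\ge\max_{j\in J}\langle w_j,y\rangle\ge\langle Wp,y\rangle\ge-\eta\|y\|_2.$$

Let $y^*$ minimize $h(y)=f(y)+\frac\mu2\|y\|_2^2$, so that $\nabla f(y^*)=-\mu y^*$. By convexity, $f(0)\ge f(y^*)+\mu\|y^*\|_2^2$. Hence $u=\mu\|y^*\|_2$ satisfies $u^2\le\eta^2+\eta u$, and

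$$\mu\|y^*\|_2\le2\eta. \tag{5}$$

The Hessian of $f$ is $\ln2$ times a covariance matrix of the $w_j$. The Hessian of $h$ thus lies between $\mu I$ and $(r+1)I$. For the point $y$ found in step 3, this gives $\|\nabla h(y)\|_2\le\eta$, and then $\mu\|y-y^*\|_2\le\eta$. Therefore

$$\|W\pi(x+y)\|_2=\|\nabla f(y)\|_2\le\eta+\mu\|y\|_2\le4\eta\le\epsilon.\qquad ∎$$

**Proof:** Of Theorem 4.3

For (c), round $t/\rho$ and the $v_a$, whose entries lie in $[-1,1]$, to within $\delta/(2+2mR)$. This changes every payoff by at most $\delta/2$. Solve the rounded game exactly by linear programming. Its data, and hence $q$ and $z$, have $poly(m,\log(r/\epsilon))$ bits.

For step 3, inequality (5) lets us restrict to the cube $\|y\|\le D$, where $D=2m/\eta$. On this cube $|\langle w_j,y\rangle|\le rD$. Replace each $c_j'$ by $\max(c_j',-2rD-\ell)$, and round $c'$ and $W$ to within $2^{-\ell}$. Since $\max_jc_j'=0$, this changes $f$ on the cube by $O((m+rD)2^{-\ell})$.

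So some $\ell=O(\log(2mr/\epsilon))$ suffices. The rounded objective is convex, has a short rational description, and can be evaluated to any accuracy in polynomial time. Section 2 now applies. The remaining work is Gaussian elimination, and the operation bound follows.

Suppose the input is rational. Each $p$ is obtained from a rounded linear program, so its length has a polynomial bound independent of the round. The entries of $v_a$ and $\xi_a$ are, up to sign, ratios of minors of $V$, so they have polynomial length [8].

The number $\rho$ is, up to sign, a coordinate of $t$. A round therefore replaces $x$ by $x+Ns(x)$, where $N$ is a rational matrix whose length again has a polynomial bound independent of the round. Over a common denominator, each such update adds polynomially many bits. There are at most $m$ updates. ∎

**Proof:** Of Corollary 4.4

Let $w_j$ be the incidence vector of cell $j$, and run LLS with the formal weights $c_j=\log_2a_j$. The matrix $V$ and all differences of scores are unaffected by the translation by $\theta$. So $\theta$ enters only steps 1 and 3, where it is rounded.

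By the preceding proof, $x$, $t$, $\rho$ and all differences of scores are affine forms in $c$ with rational coefficients of length $poly(m,r,\log(1/\epsilon))$. Store these coefficients.

Every test that involves $c$, including the rounding of $t/\rho$ and the choice in (d), is a sign test on such a form after multiplication by $\rho$ where needed. Clearing denominators, it reads $\nu_0+\sum_j\nu_jc_j\ge0$ with integers $\nu_j$ of polynomial length. This is equivalent to $2^{\nu_0}\prod_ja_j^{\nu_j}\ge1$, which is tested by repeated squaring. The coefficients of the output are the $\lambda_{ij}$. ∎

## 5 Semidefinite programming

In this section we prove Corollary 1.2. By Theorem 1.1, a polynomial algorithm for the instances $A(d)$ contradicts both (F) and (T). Under (T), part 2 of that theorem gives $2^{n-1}\le(n(T(n)+n))^{O(1)}$, so $T(n)=2^{\Omega(n)}$. Hypothesis (U) is treated in Section 5.1.

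**Proposition 5.1:** *For $d\in(0,\infty)^n$, the following are equivalent.*

1. *The doubly stochastic scaling of $A(d)$ has $B_{00}\le\frac14$.*
2. *There is $u\in\mathbb R^n$ with $\sum_iu_i\ge\frac32$ and $d_iu_i^2+2u_i\le1$ for all $i$.*
3. *There is $u\in\mathbb R^n$ with $\sum_iu_i\ge\frac32$ and, for all $i$,*
$$\begin{pmatrix}1-2u_i&d_iu_i\\ d_iu_i&d_i\end{pmatrix}\succeq0.$$
4. *$\sum_i\sqrt{(1+d_i)/d_i^2}\ \ge\ \frac32+\sum_i1/d_i$.*

**Proof:** The largest solution of $d_iu_i^2+2u_i\le1$ is $x_i=(\sqrt{1+d_i}-1)/d_i$. It lies in $(0,\frac12)$, and $d(x)=d$. So conditions 2 and 4 both say that $\sum_ix_i\ge\frac32$, which is condition 1 by Lemma 3.4. Conditions 2 and 3 agree by taking Schur complements. ∎

The lower bounds therefore hold for convex quadratic feasibility, and for semidefinite feasibility with blocks of order at most two. Also, ENTRY lies in $NP_{\mathbb R}\cap coNP_{\mathbb R}$: guess the scaling factors, check the row and column sums, and read off the entry. This gives the remaining assertion of the corollary.

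**Remark 5.2:** Condition 4 shows, under the same hypotheses, that comparing a sum of $n$ square roots with a given number cannot be done in $poly(n)$ steps. So a square root instruction cannot be removed from decision algorithms at polynomial cost. Tiwari [24] makes this comparison in a number of arithmetic operations polynomial in the *binary length* of rational input. It is exactly the independence from that length that is ruled out.

### 5.1 Factoring

The link between short programs and factoring is classical. The argument below follows Lipton [15].

**Proposition 5.3:** *If (F) fails, then so does (U).*

**Proof:** Let $M$ be a nonzero multiple of $(2^n)!$ with $\tau(M)\le\ell/2$, where $\ell=n^C$ for a suitable constant $C$ and $n$ is large. Then $M$ has at most $2^{\ell/2}$ prime factors. There are $\Omega(2^\ell/\ell)$ primes of $\ell$ bits, so only an exponentially small fraction of them divide $M$.

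Given $N=pq$, run the program for $M$ modulo $N$, and take the greatest common divisor of the result with $N$. This is a Boolean circuit of polynomial size. If $p\le2^n$ and $q$ does not divide $M$, its output is $p$. ∎

This completes the proof of Corollary 1.2.

## 6 Conclusions

With respect to approximate scaling, we have made no attempt to lower the degree of the polynomial in Theorem 1.3. It would be useful to replace its general optimization subroutines by a simple iteration. Such an iteration will have to cope with the very large scalings that three-dimensional arrays can require [9].

With respect to exact computation, the main question left is whether the lower bound survives when the machine may extract roots. Our instances become easy in that model, so different ones would be needed. The method also stops short of linear programming, where the pieces of the boundary lie on determinantal hypersurfaces with short equations. For semidefinite programs with a fixed number of variables, polynomial algorithms in the real model do exist [12], so the growth of the dimension is essential.

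## References

[1] L. Blum, F. Cucker, M. Shub and S. Smale, *Complexity and Real Computation*, Springer, 1998.

[2] P. Bürgisser, The complexity of factors of multivariate polynomials, *Found. Comput. Math.* 4, 2004.

[3] P. Bürgisser, Y. Li, H. Nieuwboer and M. Walter, Interior-point methods for unconstrained geometric programming and scaling problems, arXiv:2008.12110, 2020.

[4] F. Cucker, M. Shub and S. Smale, Separation of complexity classes in Koiran's weak model, *Theoret. Comput. Sci.* 133, 1994.

[5] D. Dadush, B. Natura and L. A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers, *FOCS*, 2020.

[6] D. Dadush and A. Ramachandran, Strongly polynomial frame scaling to high precision, arXiv:2402.04799, 2024.

[7] J. N. Darroch and D. Ratcliff, Generalized iterative scaling for log-linear models, *Ann. Math. Statist.* 43, 1972.

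[8] J. Edmonds, Systems of distinct representatives and linear algebra, *J. Res. Nat. Bur. Standards* 71B, 1967.

[9] C. Franks and P. Reichenbach, Barriers for recent methods in geodesic optimization, arXiv:2102.06652, 2021.

[10] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[11] R. Impagliazzo and M. Naor, Efficient cryptographic schemes provably as secure as subset sum, *J. Cryptology* 9, 1996.

[12] L. Porkolab and L. Khachiyan, On the complexity of semidefinite programs, *J. Global Optim.* 10, 1997.

[13] H. W. Lenstra, Factoring integers with elliptic curves, *Ann. of Math.* 126, 1987.

[14] N. Linial, A. Samorodnitsky and A. Wigderson, A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents, *Combinatorica* 20, 2000.

[15] R. J. Lipton, Straight-line complexity and integer factorization, *ANTS-I*, 1994.

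[16] J. Nie, K. Ranestad and B. Sturmfels, The algebraic degree of semidefinite programming, *Math. Program.* 122, 2010.

[17] M. V. Ramana, An exact duality theory for semidefinite programming and its complexity implications, *Math. Program.* 77, 1997.

[18] A. Shamir, RSA for paranoids, *CryptoBytes* 1(3), 1995.

[19] M. Shub and S. Smale, On the intractability of Hilbert's Nullstellensatz and an algebraic version of "NP ≠ P?", *Duke Math. J.* 81, 1995.

[20] R. Sinkhorn, A relationship between arbitrary positive matrices and doubly stochastic matrices, *Ann. Math. Statist.* 35, 1964.

[21] S. Smale, Mathematical problems for the next century, *Math. Intelligencer* 20(2), 1998.

[22] S. P. Tarasov and M. N. Vyalyi, Semidefinite programming and arithmetic circuit evaluation, *Discrete Appl. Math.* 156, 2008.

[23] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Oper. Res.* 34, 1986.

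[24] P. Tiwari, A problem that is easier to solve on the unit-cost algebraic RAM, *J. Complexity* 8, 1992.

[25] D. Straszak and N. K. Vishnoi, Maximum entropy distributions: bit complexity and stability, *COLT*, 2019.

[26] S. A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Math. Program.* 74, 1996.
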